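# Minimizer or saddle point? The cost of computing the Morse index from gradient values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence of Gauss-Newton-based BFGS methods is proved for functions whose Hessian is continuous, bounded and uniformly nonsingular, with no known modulus of continuity. These methods deliver a stationary point but not its type. We bound from above and below the number of gradient evaluations needed to compute the Morse index of that point in $\mathbb R^n$, when the singular values of the Hessian lie in $[1,1+\eta]$, $0<\eta\le1$, on a known ball around it. Up to factors polynomial in $n$, the deterministic cost is $\exp(\Theta(\eta^2n))$. For randomized methods, and up to such factors, the least product of the number of evaluations and the number of digits in the evaluation points lies between $\exp(ne^{-C/\eta})$ and $\exp(Cne^{-c/\eta})$, where $c,C$ are absolute constants. Either factor of this product can be made small. In particular, $n+1$ evaluations suffice if exponentially many digits are allowed. The lower bounds already hold for telling a convex quadratic from a smooth function with a single saddle point.

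**Key words.** symmetric nonlinear equations, Morse index, finite differences, evaluation complexity, unconstrained minimization

**AMS subject classification.** 65H10, 65Y20, 90C60

## 1 Introduction

We start from the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with $f$ of class $C^2$, and from its first order condition

$$g(x)=0,\qquad g=\nabla f.\tag{2}$$

Li and Fukushima [13] solve (2) by a Gauss-Newton-based BFGS method that uses only values of $g$. Krejić, Lužanin and Stojkovska [12] add a multidimensional filter and propose the resulting method for (1). Both global convergence analyses assume that $\nabla g$ is continuous, bounded and uniformly nonsingular near a level set of $\|g\|$. Su, Zhang and Zhao [18] recently made this theory quantitative. If the singular values of $\nabla g$ lie in $[1,\kappa]$ on the whole space, then $O(\kappa^2)$ evaluations per digit solve (2), in any dimension.

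A solution of (2) need not solve (1), even locally. Since the Hessian is nonsingular, it is a local minimizer exactly when its Morse index, the number of negative eigenvalues of the Hessian, is zero. We ask what it costs to find this out under the same assumptions and from the same information, namely values of $g$.

If a Lipschitz constant of the Hessian is known, a difference Hessian gives the answer, and randomized methods detect negative curvature at a cost logarithmic in $n$, see [1]. The lower bounds that we know for the related tasks of leaving a nondegenerate saddle and finding an eigenvector are $\Omega(n)$ for deterministic methods [6] and $\Omega(\log n)$ for randomized ones [17]. Other hardness results concern degenerate problems [15], nonsmooth functions [11], Lipschitz gradients without nonsingularity [7], the degree of a general Lipschitz map [2], or the search for a stationary point in a restricted domain [18]. In our problem the stationary point is given, and the Hessian may be almost orthogonal everywhere.

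Suppose that the singular values of $\nabla g$ lie in $[1,\kappa]$ on a known ball around the point, with $\kappa=1+\eta$ and $0<\eta\le1$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We prove the following.

* The least number $N$ of evaluations with which a deterministic method computes the index satisfies
$$e^{c\eta^2n}\le N\le Cn\,e^{C\eta^2n}.$$
* A randomized method that makes $N$ exact evaluations at points with $b$ binary digits must have
$$Nb\ge c\exp(ne^{-C/\eta}).$$
* One randomized method has $N\le Cn^2\exp(Cne^{-c/\eta})$ and $b=O(\log n)$. Another has $N=n+1$ and $b\le Cn^4\exp(Cne^{-c/\eta})$.

For $\kappa\ge2$ the corresponding lower and upper bounds are $e^{cn}$ and $\kappa^{Cn}$. Thus, for every fixed $\kappa>1$, a subexponential number of evaluations requires both randomization and exponentially many digits, and these two together are enough. With both, $O(\kappa\log(\kappa n))$ evaluations decide whether the point is a local minimizer. The lower bounds cover every method that uses values of $f$ and $g$, whatever its update formula, line search or filter. The upper bounds count evaluations and digits, not arithmetic operations.

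Several ideas come from geometry. That a near-isometry can turn only logarithmically across scales goes back to John [9]. The role of $\eta\log n$ in approximating such maps by isometries was found by Matoušková [14] and Kalton [10]. Lemma 3.4 is a version of quantitative differentiation in the manner of Dorronsoro [5] and Hytönen and Naor [8], where doubly exponentially small scales appear as a sufficient condition. Theorem 4.5 shows that they are necessary for our problem. Its construction uses slowly turning planes, as in Reifenberg parameterizations [4]. Logarithmically rotating Hessians also appear in [18, Example 2.9].

Section 2 fixes the model and states three algorithms. They are analysed in Section 3. The lower bounds are proved in Section 4.

## 2 Algorithms

A bound on $\nabla g$ over a level set of $\|g\|$ gives a ball of known radius around the stationary point that lies inside the level set. After a translation and a scaling, we take this to be the closed Euclidean unit ball $B$. Let $n\ge2$, $\kappa>1$ and $\eta=\min\{\kappa-1,1\}$.

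**Assumptions.**

**A1** $f\in C^2(\mathbb R^n)$ and $g=\nabla f$.

**A2** $\|\nabla g(x)\|\le\kappa$ for all $x\in B$.

**A3** $\|\nabla g(x)p\|\ge\|p\|$ for all $x\in B$ and $p\in\mathbb R^n$.

Let $\mathcal G$ be the class of such functions. The number of negative eigenvalues of $\nabla g$ is constant on $B$, and we denote it by $\operatorname{ind}f$. Our algorithms do not need $g(0)=0$.

A *method* knows $n$ and $\kappa$, evaluates $g$ exactly at no more than $N$ adaptively chosen points, and returns $\operatorname{ind}f$. A randomized method must be right with probability at least $2/3$ for each $f$. For an integer $b\ge1$, a *$b$-digit point* is one whose coordinates are integer multiples of $2^{-b}$ of modulus at most $2^b$. A method *uses $b$ digits* if it evaluates only at such points. Its internal computations are unrestricted.

Let $\bar g(y)$ be the value of $g$ at the projection of $y$ onto $B$. The map $\bar g$ is $\kappa$-Lipschitz on $\mathbb R^n$. Let $[y]$ be that projection with its coordinates truncated toward zero after $b$ binary places. Then

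$$[y]\in B,\qquad\|[y]\|\le\|y\|,\qquad\|g([y])-\bar g(y)\|\le\kappa\sqrt n\,2^{-b}.\tag{3}$$

We write

$$G_x(h)=g(x+h)-g(x),$$

and $Z$ is always a standard Gaussian vector in $\mathbb R^n$. Recall that a ball or sphere of radius $r$ in $\mathbb R^m$ has a $t$-net with at most $(1+2r/t)^m$ points.

**ALGORITHM NET.** Deterministic sampling

**Step 0.** If $\eta\le1/180$, put $L=\min\{n,\lfloor(180\eta)^{-2}\rfloor\}$ and $r=1/4$. Split the coordinates into $L$ blocks of size at most $\lceil n/L\rceil$, and take a smallest $1/2$-net of the unit sphere of each block. Let $\mathcal S$ be the union of these nets, multiplied by $r$. If $\eta>1/180$, put $r=1/(2\kappa)$ and let $\mathcal S$ be an $r/(8\kappa^{3/2})$-net of $rB$.

**Step 1.** Evaluate $g$ on $\mathcal S\cup\{0\}$.

**Step 2.** Return the index of any member of $\mathcal G$ with these gradient values.

The randomized algorithms depend on parameters $\varepsilon,T,\nu$, chosen in one of two ways.

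*Choice I*, for $\kappa\le2$:
$$\varepsilon=\frac1{150},\qquad k=\min\Big\{\Big\lfloor\frac{\varepsilon}{12\eta}\Big\rfloor,\lfloor\log_4n\rfloor\Big\},\qquad T=\frac{16n}{\varepsilon^24^k},\qquad\nu=\sqrt T.$$
For this choice,
$$1\le T\le C(1+ne^{-c/\eta}).\tag{4}$$

*Choice II*, for any $\kappa$:
$$0<\varepsilon\le\frac1{100\sqrt\kappa},\qquad T=n\log\frac{40\kappa}{\varepsilon}+2,\qquad\nu=\sqrt n.$$

In both cases $\varepsilon\le1/(100\sqrt\kappa)$, and we put $s_0=\varepsilon/(64\kappa\sqrt n)$. Note that $\nu s_0\le1/(16\kappa)$, and that $2^k\nu s_0=1/(16\kappa)$ for Choice I. Given $\sigma>0$, let

$$\Lambda_h(Z)=\exp\Big(\frac{h^TZ}{\sigma}-\frac{\|h\|^2}{2\sigma^2}\Big).$$

This weight shifts the Gaussian: $E[\Lambda_h(Z)\phi(Z)]=E\phi(Z+h/\sigma)$. Moreover, $E\Lambda_h^2=e^{\|h\|^2/\sigma^2}$.

The next algorithm recovers $g$ on a small ball from samples in a much larger one. It uses the median-of-means device of [16].

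**ALGORITHM IS.** Importance sampling, for $\kappa\le2$

**Step 0.** Take Choice I, $\sigma=s_0$, $r=\nu\sigma$ and $b=\lceil\log_2(4\sqrt n/(\varepsilon r))\rceil$. Let $\mathcal N$ be a smallest $\varepsilon r$-net of $rB$.

**Step 1.** Draw $30n$ batches of $\lceil400ne^T/\varepsilon^2\rceil$ independent copies of $Z$. Evaluate $g$ at $0$ and at all the points $[\sigma Z]$.

**Step 2.** For every batch and every $h\in\mathcal N$, compute the batch mean of
$$Y(h)=(\Lambda_h(Z)-1)\big(g([\sigma Z])-g(0)\big).$$

**Step 3.** Call $\tilde f\in\mathcal G$ acceptable if, for every $h\in\mathcal N$, more than half of the batch means are at distance less than $5\varepsilon r$ from $\nabla\tilde f(h)-\nabla\tilde f(0)$. Return the smallest index of an acceptable function, or $0$ if there is none.

The last algorithm is the ordinary difference Hessian, taken at a random point with a random step.

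**ALGORITHM FD.** Finite differences at a random scale

**Step 0.** Take Choice I or II. Put
$$J=\lceil(300\kappa/\varepsilon)^2n^3e^T\rceil,\qquad s_j=s_0J^{-j},\qquad\sigma_j=(s_j^2-s_{j+1}^2)^{1/2},$$
and $b=\lceil\log_2(2\kappa nJ^J/(\varepsilon s_0))\rceil$.

**Step 1.** Draw $j$ uniformly from $\{0,\dots,J-1\}$, and $x$ from the centered Gaussian law with covariance $(s_0^2-s_j^2)I$. Put $\sigma=\sigma_j$, $r=\nu\sigma$ and $y=x+\sigma Z$, with an independent $Z$.

**Step 2.** Form the matrix $D$ with columns $\big(g([y+\sigma e_i])-g([y])\big)/\sigma$, $i=1,\dots,n$.

**Step 3.** Return the number of negative eigenvalues of $S=(D+D^T)/2$.

## 3 Upper bounds

Throughout this section A1-A3 hold.

**Lemma 3.1** *Let $\|x\|\le1/4$.*

*(i) Every $p$ with $\|p\|\le1/2$ equals $G_x(z)$ for some $z$ with $\|p\|/\kappa\le\|z\|\le\|p\|$.*

*(ii) If $\|h\|,\|h'\|\le1/(2\kappa)$, then $\|h-h'\|\le\|G_x(h)-G_x(h')\|\le\kappa\|h-h'\|$.*

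*(iii) If $\kappa\le2$ and $\|h\|,\|h'\|\le r\le1/4$, then $|G_x(h)^TG_x(h')-h^Th'|\le6\eta r^2$.*

**Proof.** We use the local form of Hadamard's theorem, see [9]. If a $C^1$ map $G$ on the ball $\|h\|<R$ satisfies $G(0)=0$ and $\|(\nabla G)^{-1}\|\le1$, then there is a $C^1$ map $\psi$ of this ball into itself with $\psi(0)=0$ and $G\circ\psi=\mathrm{id}$.

Apply it to $G_x$ with $R=3/4$. The map $\psi$ is 1-Lipschitz and $G_x$ is $\kappa$-Lipschitz, which gives (i). In the ball $\|h\|\le1/(2\kappa)$, the set where $\psi(G_x(h))=h$ is nonempty and closed. It is also open, because $G_x$ is locally injective. So it is the whole ball, and (ii) follows. Finally, (iii) follows from (ii), the identity $2a^Ta'=\|a\|^2+\|a'\|^2-\|a-a'\|^2$ and $\kappa^2-1\le3\eta$. □

The next lemma shows that a coarse uniform approximation of $g$ determines the index.

**Lemma 3.2** *Let $\|x\|\le1/4$ and $0<r\le1/(2\kappa)$. Let $p\in C^2(\mathbb R^n)$ have a nondegenerate critical point at $0$ and no other critical point in $rB$. If*

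$$\|G_x(h)-\nabla p(h)\|\le\frac r{4\sqrt\kappa}\qquad\text{for all }h\in rB,\tag{5}$$

*then the Morse index of $p$ at $0$ equals $\operatorname{ind}f$.*

**Proof.** Put $a=r/(4\sqrt\kappa)$ and, for $t\in[0,1]$,
$$F_t(h)=(1-t)\big(f(x+h)-f(x)-g(x)^Th\big)+t\big(p(h)-p(0)\big).$$
By Lemma 3.1 and (5), $\|h\|-a\le\|\nabla F_t(h)\|\le\kappa\|h\|+a$ on $rB$. Hence the critical points of $F_t$ in $rB$ lie in $aB$, where $|F_t|\le(\kappa/2+1)a^2$.

Consider an orbit of $\dot h=-\nabla F_t(h)$ that stays in $rB$ for all times. Its forward and backward limit points are critical, so the total decrease of $F_t$ along it is at most $(\kappa+2)a^2\le3r^2/16$. If the orbit touched the boundary of $rB$, the decrease would be at least
$$2\int_a^r(s-a)\,ds=(r-a)^2\ge9r^2/16.$$
Thus $rB$ is an isolating neighborhood for every $t$. By Conley's continuation theorem [3], the Conley index of its maximal invariant set does not depend on $t$.

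For $t=0$ and $t=1$ that set is the single nondegenerate critical point $0$. Its Conley index is a pointed sphere whose dimension is the Morse index. The two Morse indices therefore agree. □

By Lemma 3.1(ii), the function $p(h)=\tilde f(h)-\nabla\tilde f(0)^Th$ meets the requirement on critical points for every $\tilde f\in\mathcal G$.

We now show that for small $\eta$ an increment of $g$ hardly changes when its base point moves by a distance exponentially large in $1/\eta$, relative to the step.

**Lemma 3.3** *Let $\kappa\le2$ and $\|x\|\le1/16$. With Choice I, let $0<\sigma\le s_0$ and $r=\nu\sigma$. Then, for all $h\in rB$,*

$$\big\|E[\bar g(x+\sigma Z+h)-\bar g(x+\sigma Z)]-G_x(h)\big\|\le2\varepsilon r.\tag{6}$$

**Proof.** We first show that

$$\|G_u(a)+G_u(-a)\|\le12\eta\|a\|\qquad\text{if }\|u\|,\|a\|\le1/4.\tag{7}$$

Let $e=G_u(a)+G_u(-a)\ne0$. By Lemma 3.1(i) there is $z$ with $\|z\|\le\|a\|$ and $G_u(z)=\|a\|e/\|e\|$. By Lemma 3.1(iii),
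$$\|a\|\|e\|=G_u(z)^Te\le z^Ta-z^Ta+12\eta\|a\|^2,$$
which is (7).

Next, $2^k\|h\|\le1/16$. We claim that for every $y\in\mathbb R^n$,

$$\|\bar g(y+h)-\bar g(y)-G_x(h)\|\le12\eta k\|h\|+2^{2-k}\|y-x\|.\tag{8}$$

If $\|y\|>1/8$, then $\|y-x\|\ge2^k\|h\|$, and (8) holds because its left side is at most $4\|h\|$.

Let $\|y\|\le1/8$. For $0\le i<k$, inequality (7) with $u=y+2^ih$ and $a=2^ih$ gives
$$\|2^{-i-1}G_y(2^{i+1}h)-2^{-i}G_y(2^ih)\|\le6\eta\|h\|.$$
Hence $\|2^{-k}G_y(2^kh)-G_y(h)\|\le6\eta k\|h\|$, and the same holds at $x$. Since $\|G_y(2^kh)-G_x(2^kh)\|\le4\|y-x\|$, we obtain (8).

Now take $y=x+\sigma Z$ in (8) and average. We have $12\eta k\le\varepsilon$ and $2^{2-k}\sigma\sqrt n=\varepsilon r$, which proves (6). □

**Lemma 3.4** *In Algorithm FD, with probability at least $0.9$, we have $\|x\|\le1/16$ and*

$$\|G_x(h)-Dh\|\le5\varepsilon r,\qquad\|G_x(h)-Sh\|\le10\varepsilon r\qquad\text{for all }h\in rB.\tag{9}$$

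*In that event the eigenvalues of $S$ have modulus in $[0.9,2\kappa]$, and exactly $\operatorname{ind}f$ of them are negative.*

**Proof.** Let $x_0=0$ and $x_{i+1}=x_i+\sigma_iZ_i$, where the $Z_i$ are standard Gaussian vectors, independent of each other and of $j$. We may take $x=x_j$ and $Z=Z_j$. Put
$$g_i(u)=E\,\bar g(u+s_iZ),\qquad A_i=\nabla g_i(x_i).$$
Since $g_i(u)=E\,g_{i+1}(u+\sigma_iZ)$, the matrices $A_i$ form a martingale, and $\|A_i\|\le\kappa$. Orthogonality of its increments in the Frobenius norm gives

$$\sum_{i=0}^{J-1}E\|A_{i+1}-A_i\|_F^2\le n\kappa^2.\tag{10}$$

For fixed $j$ and $x$, write $A=A_j$ and
$$w(z)=\frac{\bar g(x+\sigma z)-g_j(x)}\sigma-Az,\qquad\|w\|_2=(E_Z\|w(Z)\|^2)^{1/2}.$$
Replacing $\bar g$ by $g_{j+1}$ changes $w$ by at most $\kappa\sqrt n\,s_{j+1}/\sigma\le2\kappa\sqrt n/J$. The function so obtained has Gaussian mean zero, and its Jacobian at $Z_j$ is $A_{j+1}-A_j$. The Gaussian Poincaré inequality and (10) therefore yield

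$$E\|w\|_2\le\kappa\sqrt{n/J}+2\kappa\sqrt n/J\le3\kappa\sqrt{n/J}\le\frac{\varepsilon e^{-T/2}}{100n}.\tag{11}$$

Let $D^0$ be the matrix of Step 2 formed with $\bar g$, without truncation. The $i$-th column of $D^0-A$ is $w(Z+e_i)-w(Z)$. Shifting the Gaussian and applying the Cauchy-Schwarz inequality, we get $E_Z\|w(Z+e_i)\|\le\sqrt e\,\|w\|_2$. Hence $E\|D^0-A\|\le3nE\|w\|_2$. Also $E\|x\|^2\le ns_0^2$. By (11) and Markov's inequality, with probability at least $0.9$,

$$\|x\|\le1/16,\qquad\|w\|_2\le\varepsilon e^{-T/2},\qquad\|D^0-A\|\le\varepsilon.\tag{12}$$

Assume (12). We show that $\|G_x(h)-Ah\|\le3\varepsilon r$ on $rB$, by considering the two choices.

(i) For Choice I, the expectation in (6) differs from $Ah$ by $\sigma E_Z[(\Lambda_h(Z)-1)w(Z)]$. The norm of this vector is at most $\sigma e^{T/2}\|w\|_2\le\varepsilon r$, and Lemma 3.3 gives the claim.

(ii) For Choice II, suppose that $\|w(z_0)\|>\varepsilon\sqrt n$ for some $\|z_0\|\le\sqrt n$. Since $w$ is $2\kappa$-Lipschitz, $\|w\|\ge\varepsilon/2$ on the cube with center $z_0$ and side $\varepsilon/(2\kappa)$. The Gaussian density on this cube is at least $(2\pi)^{-n/2}e^{-2n}$, so its measure is at least $(\varepsilon/(40\kappa))^n=e^{2-T}$. Then $\|w\|_2\ge\frac\varepsilon2e^{1-T/2}$, contrary to (12). Hence $\|G_x(h)-Ah\|=\sigma\|w(h/\sigma)-w(0)\|\le2\varepsilon r$.

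By (3) and $\sigma\ge s_0J^{-J}$, we have $\|D-D^0\|\le2\kappa n2^{-b}/\sigma\le\varepsilon$. This proves the first inequality in (9).

Let $u,v$ be orthonormal, and consider the circle of radius $r$ in their plane. The circulation of the gradient field $G_x$ around it is zero, and that of $h\mapsto Dh$ is $2\pi r^2v^T(D-S)u$. So $\|D-S\|\le5\varepsilon$, which gives the second inequality in (9).

By (9) and Lemma 3.1(ii), the singular values of $S$ lie in $[1-10\varepsilon,\kappa+10\varepsilon]\subset[0.9,2\kappa]$. Lemma 3.2 with $p(h)=h^TSh/2$ completes the proof. □

**Theorem 3.5** *Let A1-A3 hold. If $\kappa\le2$, then $\operatorname{ind}f$ is returned*

*(a) by Algorithm NET, always, with $N\le Cn\,e^{C\eta^2n}$;*

*(b) by Algorithm IS, with probability at least $0.9$, with $N\le Cn^2\exp(Cne^{-c/\eta})$ and $b\le\log_2n+C$;*

*(c) by Algorithm FD with Choice I, with probability at least $0.9$, with $N=n+1$ and $b\le Cn^4\exp(Cne^{-c/\eta})$.*

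*If $\kappa\ge2$, then Algorithm NET returns $\operatorname{ind}f$ and can be run with $N\le\kappa^{Cn}$ and $b\le C\log(\kappa n)$. Algorithm FD with Choice II and $\varepsilon=1/(100\sqrt\kappa)$ returns it with probability at least $0.9$, with $N=n+1$ and $b\le\kappa^{Cn}$.*

**Proof.** The statements on Algorithm FD follow from Lemma 3.4, the bound $b\le CJ\log J$ and the values of $T$.

Consider Algorithm NET. Let $\tilde f\in\mathcal G$ have the observed gradient values, and write $G=G_0$ and $\tilde G(h)=\nabla\tilde f(h)-\nabla\tilde f(0)$. By Lemma 3.2 it suffices to show that $\|G-\tilde G\|\le r/(4\sqrt\kappa)$ on $rB$.

If $\eta>1/180$, this holds because $G-\tilde G$ is $2\kappa$-Lipschitz and vanishes on $\mathcal S$. We obtain a suitable $\mathcal S$ with at most $(1+32\kappa^{3/2})^n$ points by truncating an $r/(16\kappa^{3/2})$-net to $C\log(\kappa n)$ digits. This number is within the stated bounds.

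Let $\eta\le1/180$, $h\in rB$ and $e=G(h)-\tilde G(h)\ne0$. By Lemma 3.1(i) there is $z$ with $G(z)=re/\|e\|$ and $r/2\le\|z\|\le r$. Some block of $z$ has norm at least $\|z\|/\sqrt L$. Hence some $s\in\mathcal S$ satisfies
$$z^Ts\ge\frac78\cdot\frac{r\|z\|}{\sqrt L}\ge78\eta r^2.$$
By Lemma 3.1(iii), $G(z)^TG(s)\ge72\eta r^2$. Using that lemma for both functions, and $G(s)=\tilde G(s)$, we get
$$72\eta r\|e\|\le e^TG(s)=G(h)^TG(s)-\tilde G(h)^T\tilde G(s)\le12\eta r^2.$$
So $\|e\|\le r/6\le r/(4\sqrt\kappa)$. Finally, $|\mathcal S|\le L\,5^{\lceil n/L\rceil}\le Cn\,e^{C\eta^2n}$.

Consider Algorithm IS, and let $h\in rB$. By (3) and $E|\Lambda_h-1|\le2$, truncation changes $EY(h)$ by at most $\varepsilon r$. Lemma 3.3 then gives $\|EY(h)-G(h)\|\le3\varepsilon r$. Moreover,
$$E\|Y(h)\|^2\le4\sigma^2E\big[\|Z\|^2(\Lambda_h^2+1)\big]\le4\sigma^2\big(e^T(n+4T)+n\big)\le40ne^Tr^2.$$
By Chebyshev's inequality, each batch mean is within $4\varepsilon r$ of $G(h)$ with probability at least $0.9$. By Hoeffding's inequality, at least half of the batches fail with probability at most $e^{-9.6n}$. Since $|\mathcal N|\le301^n$, the function $f$ is acceptable with probability at least $0.9$.

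If $f$ and $\tilde f$ are both acceptable, then for each $h\in\mathcal N$ their two majorities share a batch. So $\|G-\tilde G\|\le10\varepsilon r$ on $\mathcal N$, and $\|G-\tilde G\|\le14\varepsilon r$ on $rB$. Lemma 3.2 shows that the indices agree. The bounds on $N$ and $b$ follow from (4) and $r\ge1/(32\sqrt n)$. □

To recognize a minimizer, it is not necessary to form the whole matrix.

**Theorem 3.6** *Let A1-A3 hold. If the number of digits is unrestricted, a randomized method decides whether $\operatorname{ind}f=0$ with $O(\kappa\log(\kappa n))$ evaluations.*

**Proof.** Draw $x$ and $r$ as in Algorithm FD, with Choice II and $\varepsilon=1/(200\sqrt{\kappa n})$. If $\|x\|>1/16$, answer arbitrarily. Otherwise start from an independent uniformly random unit vector $v$, and repeatedly replace $v$ by the normalization of $2\kappa v-G_x(rv)/r$. Answer that the index is positive if $v^TG_x(rv)<0$ at some step, and that it is zero otherwise. If $\operatorname{ind}f=0$, this inequality never occurs, by convexity.

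Let $\operatorname{ind}f>0$ and assume the event of Lemma 3.4. The matrix $S$ is used only in the analysis. Let $\alpha$ and $\beta$ be the norms of the projections of $v$ onto its negative and positive spectral subspaces. Initially $\alpha\ge25\varepsilon$, except with probability at most $25\varepsilon\sqrt n\le1/8$.

While $\alpha,\beta\ge25\varepsilon$, inequality (9) shows that the two norms of the next vector, before normalization, satisfy
$$\alpha'\ge(2\kappa+0.9)\alpha-10\varepsilon\ge(2\kappa+\tfrac12)\alpha,\qquad\beta'\le(2\kappa-0.9)\beta+10\varepsilon\le(2\kappa-\tfrac12)\beta.$$
So $\alpha/\beta$ grows by a factor of at least $1+1/(2\kappa)$, and $\alpha$ increases. Within $O(\kappa\log(1/\varepsilon))$ steps we reach $\beta<25\varepsilon$. Then
$$v^TG_x(rv)/r\le-0.9(1-\beta^2)+2\kappa\beta^2+10\varepsilon<0.$$
The probability of error is at most $0.1+1/8<1/3$. □

## 4 Lower bounds

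In this section a method is given more. It is promised that $f\in C^\infty$, that A2 and A3 hold on all of $\mathbb R^n$, and that $g(0)=0$. It may evaluate outside $B$, and it receives $f(x)$ together with $g(x)$. It only has to distinguish

$$f_0(x)=\tfrac12\sqrt\kappa\,\|x\|^2$$

from functions of index one. We call this the *distinguishing problem*. A function *agrees with $f_0$* at a point if it has the same value and gradient there. Put
$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge\frac\eta6.$$

**Lemma 4.1** *Let $X\subset\mathbb R^n$ be a finite set with $\binom{|X|}2<(1+\gamma^2)^{(n-1)/2}$. Then some $f\in C^\infty$ of index one satisfies A2 and A3 on $\mathbb R^n$ and agrees with $f_0$ on $X$.*

**Proof.** Let $v$ be a uniformly random unit vector, and decompose a fixed $\Delta\ne0$ as $tv+\Delta_\perp$ with $\Delta_\perp\perp v$. Write $Z=(Z_1,Z')$. Since $P(|Z_1|\ge s)\le e^{-s^2/2}$,
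$$P(|t|\ge\gamma\|\Delta_\perp\|)=P(|Z_1|\ge\gamma\|Z'\|)\le Ee^{-\gamma^2\|Z'\|^2/2}=(1+\gamma^2)^{-(n-1)/2}.$$
So we can fix $v$ such that $|t|<\gamma\|\Delta_\perp\|$ for all differences $\Delta$ of distinct points of $X$.

Put $Q=I-(1+\kappa)vv^T$ and $W=\sqrt\kappa\,I-Q$. For these differences,

$$\Delta^TW\Delta-\frac{\|W\Delta\|^2}{\kappa-1}=\sqrt\kappa\,\Big(\gamma\|\Delta_\perp\|^2-\frac{t^2}\gamma\Big)>0.\tag{13}$$

We use the interpolation theorem of [19]. Finitely many triples $(x_i,h_i,p_i)$ are points, values and gradients of a convex function with $K$-Lipschitz gradient if and only if
$$h_j-h_i-p_i^T(x_j-x_i)\ge\|p_j-p_i\|^2/(2K)\qquad\text{for all }i,j.$$
By the strict inequality (13), for small $\xi>0$ the data of $\frac12x^T(W-\xi I)x$ on $X$ satisfy this condition with $K=\kappa-1-2\xi$.

Take the interpolant, add $\xi\|x\|^2/2$ and mollify. The Hessian of the result lies between $\xi I$ and $(\kappa-1-\xi)I$. As the mollification radius tends to zero, its values and gradients on $X$ tend to those of $\frac12x^TWx$. Remove the remaining errors by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. For a small radius, the Hessian of this correction has norm at most $\xi$.

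We obtain $h\in C^\infty$ with $0\preceq\nabla^2h\preceq(\kappa-1)I$ such that $f(x)=\frac12x^TQx+h(x)$ agrees with $f_0$ on $X$. Since $Q\preceq\nabla^2f\preceq Q+(\kappa-1)I$, the smallest eigenvalue of $\nabla^2f$ lies in $[-\kappa,-1]$ and the others lie in $[1,\kappa]$. □

**Theorem 4.2** *For every $\kappa>1$, a deterministic method for the distinguishing problem needs*
$$N\ge(1+\gamma^2)^{(n-1)/4}\ge e^{c\eta^2n}$$
*evaluations, even if the number of digits is unrestricted.*

**Proof.** Run the method on $f_0$, and let $X$ consist of the origin and the evaluation points. Then $\binom{|X|}2\le N^2$. If $N$ is below the stated bound, Lemma 4.1 gives a function of index one on which the method receives the same answers. □

By Theorem 3.5(c), no such bound holds for randomized methods unless the digits are counted. To count them, we build a saddle that agrees with $f_0$ at any prescribed $b$-digit point with high probability. Up to scaling it has the form $\frac12\|x\|^2-d(x)^2$, where $d$ behaves like the signed distance to a hypersurface. This hypersurface is almost flat at every scale, yet it passes through almost all $b$-digit points.

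Let $n\ge4$ and $q=2\lfloor n/4\rfloor\ge n/4$. Put $I_j=\{1,\dots,q\}$ for even $j$ and $I_j=\{q+1,\dots,2q\}$ for odd $j$. Fix $\lambda\ge10$ and an integer $J\ge2$, unrelated to the $J$ of Algorithm FD. For integers $j$ put
$$r_j=\lambda^{-j},\qquad\tau=\lambda^{-3},\qquad\omega_j=\tau\sqrt q/r_j,\qquad\delta=1/\log\lambda.$$
Let $u_0(x)=x_1$, the first coordinate, and $w_0=0$. For $1\le j\le J$ and arbitrary phases $\varphi_{ji}$, define
$$u_j(x)=\frac{\sqrt2\,r_j}{\tau q}\sum_{i\in I_j}\sin(\omega_jx_i+\varphi_{ji}),\qquad w_j(x)=\frac{r_j}{\tau q}\sum_{i\in I_j}\cos(2\omega_jx_i+2\varphi_{ji}).$$
Differentiation gives

$$\|\nabla u_j\|^2=1+\frac{\tau w_j}{r_j},\qquad\|\nabla u_j\|,\|\nabla w_j\|\le2,\qquad\|\nabla^2u_j\|,\|\nabla^2w_j\|\le\frac{4\tau}{r_j}.\tag{14}$$

Also $\nabla u_j\perp\nabla u_{j+1}$, because these functions depend on disjoint sets of coordinates.

Choose a smooth nondecreasing function $\chi\le3\lambda^2$ that vanishes on $(-\infty,1]$, equals $t$ on $[2,2\lambda^2]$ and is constant on $[3\lambda^2,\infty)$. Using one fixed transition on $[1,2]$ and one rescaled fixed transition on $[2\lambda^2,3\lambda^2]$, we arrange that $\chi'\le C$ and $|\chi''(t)|\le C/t$ for $t\ge1$. Since $\chi\ge0$ and $|\chi''|\le C$ on $\mathbb R$, we also have $(\chi')^2\le C\chi$. Define the smooth functions
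$$\psi_j=r_j\,\chi(z_j/r_j),\quad\text{where }z_j=(u_j^2+w_j^2)^{1/2},$$
$$\varrho=\Big(r_{J-1}^4+\sum_{j=0}^J\psi_j^4\Big)^{1/4},\qquad\ell=-\delta\log\varrho\le J-1.$$
The number $\varrho(x)$ is the scale at which $d$ varies near $x$.

Fix a smooth function $\theta$ that equals $0$ on $(-\infty,1/3]$ and $\pi/2$ on $[2/3,\infty)$. Put $d=u_0$ where $\ell\le-1$. For $0\le j\le J-1$, put

$$d=u_j\cos\theta(\ell-j+1)+u_{j+1}\sin\theta(\ell-j+1)\qquad\text{where }j-1\le\ell\le j.\tag{15}$$

Neighboring formulas coincide when $\ell$ is near an integer, so $d\in C^\infty(\mathbb R^n)$.

**Lemma 4.3** *There is an absolute constant $C$ such that, for all $n,\lambda,J$ as above and all phases,*
$$\big|\,\|\nabla d\|^2-1\big|+|d|\,\|\nabla^2d\|\le C\delta\qquad\text{on }\mathbb R^n.$$

**Proof.** The derivatives of $\psi_j$ vanish unless $r_j\le z_j\le3\lambda^2r_j$. In that range, (14) gives $\|\nabla z_j\|\le C$ and $\|\nabla^2z_j\|\le C/z_j+C\tau/r_j\le C/z_j$. Hence $\|\nabla^2\psi_j\|\le C/z_j$ there. Using $(\chi')^2\le C\min\{1,\chi\}$ and $\psi_j\le2z_j$, we obtain everywhere

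$$\|\nabla\psi_j\|^2+\psi_j\|\nabla^2\psi_j\|\le C\mu_j,\qquad\mu_j=\min\{1,\psi_j/r_j\}.\tag{16}$$

The main point is that the following bound does not depend on $J$:

$$\sum_{j=0}^J\psi_j\sqrt{\mu_j}\le C\varrho.\tag{17}$$

Indeed, $\psi_j\le\min\{\varrho,3r_{j-2}\}$. The terms with $r_j\ge\varrho$ are at most $\varrho\sqrt{\varrho/r_j}$, and those with $r_{j-2}<\varrho$ are at most $3r_{j-2}$. Each of these groups is bounded by a geometric series with sum at most $C\varrho$. At most two terms remain, and each is at most $\varrho$.

By (16) and (17),
$$\|\nabla(\varrho^4)\|\le C\sum_j\psi_j^3\sqrt{\mu_j}\le C\varrho^3,\qquad\|\nabla^2(\varrho^4)\|\le C\sum_j\psi_j^2\mu_j\le C\varrho^2.$$
Since $\ell=-\frac\delta4\log\varrho^4$, it follows that

$$\|\nabla\ell\|\le C\delta/\varrho,\qquad\|\nabla^2\ell\|\le C\delta/\varrho^2.\tag{18}$$

Where $\ell\le-1$, the function $d$ equals $x_1$ locally and there is nothing to prove. Consider a point with $j-1\le\ell\le j$, and let $i\in\{j,j+1\}$. Then $r_i\le\varrho\le\lambda^2r_i$. Since $\psi_i\le\varrho$, we get $\chi(z_i/r_i)\le\lambda^2$. So either $z_i\le2r_i$ or $z_i=\psi_i$, and in both cases $z_i\le2\varrho$. By (14) and $1/\lambda\le\delta$,

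$$|u_i|\le2\varrho,\qquad\big|\,\|\nabla u_i\|^2-1\big|\le2\delta,\qquad\|\nabla^2u_i\|\le4\delta/\varrho.\tag{19}$$

Write (15) as $d=\sum_i\beta_i(\ell)u_i$. Here $\beta_j^2+\beta_{j+1}^2=1$, and the first two derivatives of $\beta_i$ are bounded by $C$. Then
$$\nabla d=\sum_i\beta_i\nabla u_i+\Big(\sum_i\beta_i'u_i\Big)\nabla\ell,$$
$$\nabla^2d=\sum_i\Big(\beta_i\nabla^2u_i+\beta_i'(\nabla u_i\nabla\ell^T+\nabla\ell\nabla u_i^T)+u_i(\beta_i''\nabla\ell\nabla\ell^T+\beta_i'\nabla^2\ell)\Big).$$
By orthogonality and (19), the squared norm of the first sum in $\nabla d$ is within $2\delta$ of $1$. By (18) and (19), the other term has norm at most $C\delta$. The same bounds give $\|\nabla^2d\|\le C\delta/\varrho$ and $|d|\le4\varrho$, which completes the proof. □

**Lemma 4.4** *Let $\kappa>1$, $n\ge4$ and $b\ge1$. There is a random $f\in C^\infty$ that always has index one and satisfies A2 and A3 on $\mathbb R^n$, and such that for every $b$-digit point $x$,*
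$$P(f\text{ does not agree with }f_0\text{ at }x)\le16b\exp(-ne^{-C/\eta}).$$

**Proof.** Let $F(x)=\frac12\|x\|^2-d(x)^2$. Its Hessian is $I-2\nabla d\nabla d^T-2d\nabla^2d$. Take $\lambda=e^{C_0/\eta}$ with a large absolute constant $C_0$. By Lemma 4.3, this Hessian is within $\eta/4$ of the reflection in the hyperplane orthogonal to $\nabla d$. We have $\eta/4\le1-\kappa^{-1/2}\le\sqrt\kappa-1$. Therefore, for every $a>0$, the function
$$f(x)=\sqrt\kappa\,a^{-2}F(ax)$$
has index one and satisfies A2 and A3 on $\mathbb R^n$. It agrees with $f_0$ at $x$ whenever $d(ax)=0$.

Take $J=b+4$ and $a=2^b\cdot2\pi/\omega_J$. Since $\omega_J\ge\lambda^{b+1}\ge2\pi\cdot4^b$, we have $a2^b\le1$. Let half of the phases $\varphi_{Ji}$ equal $\pi/4$ and the other half equal $-\pi/4$. For $1\le j<J$, let the phases be independent and uniform on $[0,2\pi]$.

Let $x$ be a $b$-digit point and $y=ax$. Then $z_0(y)\le1=r_0$. All the numbers $\omega_Jy_i$ are multiples of $2\pi$, so $u_J(y)=w_J(y)=0$.

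For $1\le j<J$, each of the two sums defining $u_j(y)$ and $w_j(y)$ has $q$ independent centered terms in $[-1,1]$. If both sums have modulus at most $\tau q/2$, then $z_j(y)\le r_j$. Hoeffding's inequality gives
$$P(z_j(y)>r_j)\le4e^{-\tau^2q/8}\le4e^{-\tau^2n/32}.$$

Hence, except with probability at most $4(b+3)e^{-\tau^2n/32}$, all $\psi_j(y)$ vanish. In that case $\ell(y)=J-1$, and (15) gives $d(y)=u_J(y)=0$. It remains to note that $4(b+3)\le16b$ and $\tau^2/32=e^{-6C_0/\eta}/32\ge e^{-C/\eta}$. □

**Theorem 4.5** *For every $\kappa>1$, a randomized method for the distinguishing problem that makes at most $N$ exact evaluations and uses $b$ digits satisfies*
$$Nb\ge\frac1{96}\exp(ne^{-C/\eta}).$$

**Proof.** Clearly $N\ge1$, which settles the case $n<4$. Let $n\ge4$. Draw $f$ as in Lemma 4.4, independently of the random choices of the method, and let $p$ be the probability bound in that lemma.

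The points at which the method evaluates $f_0$ are independent of $f$. With probability at least $1-(N+1)p$, the function $f$ agrees with $f_0$ at all of them and at the origin. Then $f$ satisfies the promise, and the runs on $f$ and $f_0$ coincide.

The run on $f_0$ returns index zero with probability at least $2/3$. So with probability at least $2/3-(N+1)p$, the function $f$ satisfies the promise and the method is wrong on it. This probability is at most $1/3$. Hence $2Np\ge(N+1)p\ge1/3$. □

Theorem 4.5 does not depend on $f$ being unbounded below. Take any $R>4\lambda$ and replace $d^2$ by $\Psi(d)$. Here $\Psi$ is smooth and even, $\Psi(t)=t^2$ on $[0,R]$, and $\Psi'$ is concave on $[0,\infty)$ and equals $3R$ on $[2R,\infty)$. The new $F$ is coercive. It changes only where $|d|>R$, and there $d=x_1$ locally. At these points, either $|x_1|\le2R$ and $\|\nabla F\|\ge R$, or $\nabla^2F=I$. So the theorem also holds for coercive functions that satisfy the Hessian bounds on an arbitrarily large level set of $\|g\|$, which is the setting of [12].

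The results carry over to general nonlinear equations.

**Corollary 4.6** *For $C^1$ maps $g$ that satisfy A2 and A3, with $\nabla g$ not necessarily symmetric, the bounds of Theorems 3.5, 4.2 and 4.5 hold for computing the sign of $\det\nabla g$ on $B$.*

**Proof.** Indices zero and one give opposite signs, so the lower bounds apply. In the proof of Theorem 3.5, symmetry is used only in Lemma 3.2 and in passing from $D$ to $S$. Replace Lemma 3.2 by the homotopy invariance of the Brouwer degree: a continuous map that differs from $G_x$ by less than $r$ on the boundary of $rB$ has degree $\operatorname{sign}\det\nabla g$ on $rB$. Algorithm FD then returns the sign of $\det D$, which is correct by the first inequality in (9). □

Table 1 collects the bounds for $\kappa=1+\eta\le2$, up to absolute constant factors.

| Method | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| deterministic | $N$ | $e^{c\eta^2n}$ | $n\,e^{C\eta^2n}$ |
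| randomized, $b=\lceil\log_2n+C\rceil$ | $N$ | $\exp(ne^{-C/\eta})/\log n$ | $n^2\exp(Cne^{-c/\eta})$ |
| randomized, $N=n+1$ | $b$ | $\exp(ne^{-C/\eta})/n$ | $n^4\exp(Cne^{-c/\eta})$ |

Table 1. The cost of computing the Morse index under A1-A3

Thus, as $n\to\infty$, the deterministic cost is polynomial exactly when $\eta=O(\sqrt{\log n/n})$. For randomized methods, evaluations and digits can both be polynomial when $\eta\le c/\log n$, and cannot when $\eta\ge C/\log n$. For large $\kappa$, our bounds place the base of the exponential between an absolute constant greater than one and a power of $\kappa$. We have not determined its exact growth.
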